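# LEARNING DECISION TREES OF DEPTH FOUR OVER REGULAR PATTERNS IS NP-HARD

Claude

*Autonomous unpublished manuscript*

Abstract. A *regular pattern* is a string of constant symbols and pairwise distinct variables. A *decision tree* over regular patterns classifies a string by matching it against the patterns at its nodes. Trees of bounded depth are learnable in the limit from positive examples, but efficient algorithms have been found only for depth one and for special trees of depth two. We prove that, for every $d\ge4$ and every alphabet with at least two symbols, trees of depth at most $d$ are polynomial time inferable from positive examples if and only if P = NP. The hardness persists when hypotheses may have any larger constant depth, and it also holds for learning with membership and equivalence queries. It arises already for finite languages given as complete lists.

2020 *Mathematics Subject Classification.* 68Q32, 68Q17, 68Q45.
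*Key words and phrases.* regular pattern, co-pattern, decision tree, inductive inference, NP-hardness.

**1 Introduction.** A *pattern* $p$ is a string of constants and variables, and its language $L(p)$ consists of the results of replacing the variables by nonempty constant strings. When no variable is repeated, $p$ is called *regular*. Angluin [2] introduced pattern languages as a class learnable from positive examples in the sense of Gold [7]. Regular pattern languages are inferable in polynomial time (Shinohara [14]), and so are their bounded unions over sufficiently large alphabets (Arimura et al.[5], Sato et al.[13]). Decision trees over regular patterns were used by Arikawa et al.[4] to find motifs in amino acid sequences.

Terada, Mukouchi and Sato [16] described the negative branches of such trees by *co-patterns* $p^c$. They proved that trees of any fixed depth are inferable from positive examples, and gave efficient algorithms for depth one [16] and for trees of depth two of a special shape [17]. As a step toward an efficient algorithm for general trees, Terada [15] studied inclusions $L(\pi_1)\cap L(\pi_2)\subseteq L(\tau_1)\cup L(\tau_2)$ among four patterns or co-patterns over large alphabets.

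Here we show that the algorithm sought in this work does not exist unless P = NP. Our main result is that, for every constant $D\ge4$, it is NP-hard to distinguish the following two cases for an explicitly listed finite set $S$ of binary strings:

- $S=L(p_0)\cap L(p_1)\cap L(p_2)\cap L(q^c)$ for some regular patterns $p_0,p_1,p_2,q$.
- $S$ is not the language of any decision tree of depth at most $D$.

The same sets $S$ work over every alphabet with at least two symbols. This settles the question of efficient inference for all depths $d\ge4$. Depth three and the general case of depth two remain open.

The closest earlier hardness result is that of Miyano et al.[11]: it is NP-complete to decide whether some regular pattern separates given positive and negative examples. There the strings outside the sample may be classified freely. That result does not obstruct inference from positive examples, as [14] shows. In our reduction the whole language is given, so the language must be independent of the NP witness, while every shallow tree for it must reveal a witness.

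We reduce from hypergraph coloring [6]. Coloring reductions for learning go back to Pitt and Valiant [12] (see also [1]), and Yannakakis [18] related colorings to covers by relations with nested rows. We also use monotone branching programs (Meka and Zuckerman [10]) and the exchange property that defines Ferrers languages (Kabil and Pouzet [9]). The halving step in Lemma 4.4 adapts an argument for linear decision trees (Gröger and Turán [8]).

**2 Decision Trees over Regular Patterns.** Throughout, $\Sigma$ is a fixed finite alphabet containing $0$ and $1$, all patterns are regular, and $\mathbb N=\{0,1,2,\dots\}$. Positions in a string are numbered from 1. We write $l_p$ for the length of a pattern $p$. The co-pattern $p^c$ has the language
$$L(p^c)=\{w\in\Sigma^+\mid |w|\ge l_p,\ w\notin L(p)\}.$$

A *decision tree* $T$ is a finite binary tree whose internal nodes carry patterns and whose leaves are accepting or rejecting. A string $w$ starts at the root. At a node with pattern $p$, it moves to the left child if $w\in L(p)$ and to the right child if $w\in L(p^c)$. If $|w|<l_p$, it halts and is rejected. The language $L(T)$ consists of the strings that reach an accepting leaf.

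The *depth* of $T$ is the largest number of internal nodes on a path from the root. Let $\mathcal{DT}_d$ be the class of languages of trees of depth at most $d$. It contains every intersection of $d$ languages of patterns or co-patterns.

A *block* of a pattern is a maximal run of constants.

**Lemma 2.1** *Let $p$ begin and end with a variable, and let $B_1,\dots,B_n$ $(n\ge1)$ be its blocks from left to right. Then $w\in L(p)$ if and only if there are integers*
$$0\le\delta_1\le\dots\le\delta_n\le |w|-l_p$$
*such that each $B_i$, shifted $\delta_i$ positions to the right, agrees with $w$.*

*Proof.* The shift $\delta_i$ is the total length of the strings substituted to the left of $B_i$, minus their number. Since a variable precedes and follows each block, every sequence as above arises in this way. ∎

**Lemma 2.2** *Let $|u|=|u'|$ and $|v|=|v'|$, and let a nonempty string $\sigma$ occur exactly once in each of $u\sigma v$ and $u'\sigma v'$. If both strings belong to $L(p)$, then so does $u\sigma v'$ or $u'\sigma v$.*

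*Proof.* A string $w$ is in $L(p)$ exactly when it has a *matching*. By this we mean a nondecreasing map from the positions of $w$ onto those of $p$ under which each constant position has a single preimage, carrying the same symbol. Let $h,h'$ be matchings of the two strings, and let $I$ be the interval occupied by $\sigma$.

Suppose that some $i\in I$ satisfies either $h'(i)=h(i)$, or $h'(i)<h(i)$ with a variable at $h(i)$. Then the map that sends $j\le i$ to $h(j)$ and $j>i$ to $\max\{h(i),h'(j)\}$ is a matching of $u\sigma v'$. So it suffices to find such an $i$, possibly after exchanging the two strings.

If $h(I)$ or $h'(I)$ contains only constants, then $\sigma$ occurs in $p$, and its uniqueness gives $h=h'$ on $I$. Otherwise both sets contain a variable. The difference $h-h'$ changes by at most one at each step, so it either vanishes somewhere on $I$ or has constant sign there. In each case the required $i$ exists. ∎

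A hypergraph is *$D$-colorable* if its vertices can be given $D$ colors so that no edge is monochromatic.

**Theorem 2.3 (Dinur et al.[6])** *For each fixed $D\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $D$-colorable.*

**3 Representation Problem (1).** This section gives a method for representing finite languages by three patterns and one co-pattern.

Let $A=\{0,\dots,m-1\}$. A *program* $f$ over $A$, of length $r\ge1$ and width $W\ge1$, is a family of nondecreasing maps
$$f_{j,a}:\mathbb N\cup\{\infty\}\to\{0,\dots,W-1\}\cup\{\infty\}\qquad(1\le j\le r,\ a\in A)$$
such that $f_{j,a}(s)=\infty$ for $s\ge W$. Its input is a word $\mathbf a=a_1\cdots a_r\in A^r$ together with a vector of *penalties* $\varepsilon=(\varepsilon_0,\dots,\varepsilon_r)\in\mathbb N^{r+1}$. Its successive *states* are
$$s_0=\varepsilon_0,\qquad s_j=f_{j,a_j}(s_{j-1})+\varepsilon_j,$$
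and it *accepts* $(\mathbf a,\varepsilon)$ if $s_r=0$. Two programs $f,f'$ with the same $m,r,W$ *define* a set $U\subseteq A^r$ if
$$f\text{ and }f'\text{ both accept }(\mathbf a,\varepsilon)\iff \mathbf a\in U\text{ and }\varepsilon=0.$$

We encode $A^r$ in a way that depends only on $m,r,W$. For $1\le j\le r$ and $a\in A$, put
$$Z=rW,\qquad g_j=Z+1+j,\qquad \mu_j=0^{g_j}(1^{Z+1}0)^{W+1},\qquad K=|\mu_r|+Z+1,$$
$$M=(m+2)K,\qquad F=(r+1)M+1,\qquad N=3(r+1)F,\qquad \rho(j,a)=3jF+aK.$$
Let $\langle\mathbf a\rangle$ be the string of length $N$ in which $\mu_j$ starts at position $\rho(j,a_j)$ for each $j$, and all other symbols are 1. Thus $\mu_j$ lies in the interval $[3jF,\,3jF+mK)$, and
$$\langle\mathbf a\rangle=1^{n_0}\mu_11^{n_1}\cdots\mu_r1^{n_r}\quad\text{with all } n_j>2F+Z.$$
If $|\varepsilon|=\sum_j\varepsilon_j$ is at most $Z$, we let $\langle\mathbf a;\varepsilon\rangle$ be the string obtained by replacing each $n_j$ by $n_j-\varepsilon_j$.

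**Theorem 3.1** *If two programs define $U$, then there are patterns $p_0,p_1,p_2,q$ of length at most $N$ such that*
$$\{\langle\mathbf a\rangle\mid\mathbf a\in U\}=L(p_0)\cap L(p_1)\cap L(p_2)\cap L(q^c).$$

We describe the patterns and then prove the theorem through three lemmas. The first pattern is
$$p_0=1^Fx_01^F\,\mu_1\,1^Fx_11^F\,\mu_2\cdots\mu_r\,1^Fx_r1^F.$$
The two copies of $1^F$ next to $x_j$ are the *flanks* of $x_j$.

Put $G_j=g_1+\dots+g_j$ and $G_0=0$. The pattern $q$ has length $N-G_r+1$. It has the constant 1 at the positions $\rho(j,a)-G_{j-1}$ and variables elsewhere. The $m$ constants with a given $j$ form the *$j$-th group*. Consecutive constants are at least $K$ positions apart, and $q$ begins and ends with a variable.

Finally, we associate a pattern $p_f$ with a program $f$. Number the isolated zeros of $\mu_j$ by $W,W-1,\dots,0$ from left to right. Let $\zeta(j,a,s)$ be the position of zero number $s$ when $\mu_j$ starts at $\rho(j,a)$. For $0\le s\le W$, define the interval of integers
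$$J(j,a,s)=[\,(j-1)W+s,\ \ jW+f_{j,a}(s)\,).$$
The pattern $p_f$ has length $N-Z$. It has the constant 1 on the following intervals, and variables elsewhere:

- the *long blocks* $(\,3jF+(m+1)K,\ 3(j+1)F-K\,]$ for $0\le j\le r$, each of length $3F-M$;
- the *test blocks* $B(j,a,s)=\{\zeta(j,a,s)-i\mid i\in J(j,a,s),\ i\le Z\}$ for $1\le j\le r$, $a\in A$ and $0\le s\le W$.

Each test block is nonempty and lies in $[\zeta-Z,\zeta]$, where $\zeta=\zeta(j,a,s)$. Distinct positions $\zeta$ differ by at least $Z+2$, and
$$[\zeta-Z,\ \zeta+Z]\subseteq[\,\rho(j,a)+g_j,\ \rho(j,a)+K\,).\tag{3.1}$$
Hence the listed intervals are separated by variables, and $p_f$ begins and ends with a variable.

**Lemma 3.2** *Let $|\varepsilon|\le Z$. Then $\langle\mathbf a;\varepsilon\rangle\in L(p_f)$ if and only if $f$ accepts $(\mathbf a,\varepsilon)$.*

*Proof.* Put $E_j=\varepsilon_0+\dots+\varepsilon_{j-1}$, so that $\mu_j$ starts at $\rho(j,a_j)-E_j$. We apply Lemma 2.1, where the shifts $\delta$ range over $[0,Z-|\varepsilon|]$. Note that $0\le\delta+E_j\le Z$.

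Since $K>2Z$, a shifted long block meets no $\mu_j$. By (3.1), a shifted test block $B(j,a,s)$ meets no zero if $a\ne a_j$. If $a=a_j$, it can meet only zero number $s$ of $\mu_j$, and it does so exactly when $\delta+E_j\in J(j,a_j,s)$. So the only constraints on the nondecreasing sequence of shifts are the upper bound and
$$\delta+E_j\notin J(j,a_j,s)\quad\text{for the shift }\delta\text{ of }B(j,a_j,s).$$

Choose the shifts from left to right as small as possible, ignoring the upper bound for the moment. We claim that $\delta+E_j=(j-1)W+s_{j-1}$ on arrival at the test blocks with index $j$. This holds for $j=1$. Assume it for $j$.

If $s_{j-1}\ge W$, the block with $s=W$ has no admissible shift, since $J(j,a_j,W)=[jW,\infty)$. In this case $f$ also rejects. Otherwise, the blocks with $s>s_{j-1}$ leave the shift unchanged. The block with $s=s_{j-1}$ raises $\delta+E_j$ to $jW+f_{j,a_j}(s_{j-1})$. If this is $\infty$, then again there is no admissible shift and $f$ rejects. The blocks with $s<s_{j-1}$ change nothing further, since $f_{j,a_j}$ is nondecreasing. Adding $\varepsilon_j$ gives $\delta+E_{j+1}=jW+s_j$, as claimed.

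At the end we have $\delta+|\varepsilon|=Z+s_r$. So the upper bound holds exactly when $s_r=0$. ∎

For $q$, choosing the least shifts in Lemma 2.1 amounts to the following *scan* of a string $w$. The symbols of $q$ are processed from left to right. A variable consumes the next symbol of $w$. A constant skips symbols other than 1 and then consumes a 1. We have $w\in L(q)$ exactly when $w$ is long enough for the scan to be completed.

**Lemma 3.3** *Every $\langle\mathbf a\rangle$ belongs to $L(p_0)\cap L(q^c)$.*

*Proof.* Membership in $L(p_0)$ follows from $n_j>2F$.

Suppose that $G_{j-1}$ symbols have been skipped when the scan reaches the $j$-th group. The constants with $a<a_j$ arrive at $\rho(j,a)$ and find a 1. The constant with $a=a_j$ arrives at the start of $\mu_j$ and skips $g_j$ zeros. The constants with $a>a_j$ arrive at $\rho(j,a)+g_j$ and find a 1. By induction, $G_r$ symbols are skipped in all, so the scan needs $l_q+G_r=N+1$ symbols. Thus $\langle\mathbf a\rangle\notin L(q)$, while $l_q\le N$. ∎

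**Lemma 3.4** *If $w\in L(p_0)\cap L(p_f)$ and $w\notin L(q)$, then $w=\langle\mathbf a;\varepsilon\rangle$ for some $\mathbf a\in A^r$ and some $\varepsilon$ with $|\varepsilon|\le Z$.*

*Proof.* The scan never skips a 1, so $w$ has fewer than $l_q\le N$ ones. Fix matchings of $w$ to $p_0$ and to $p_f$. The long blocks account for $(r+1)(3F-M)=N-F+1$ ones of $w$. Hence every flank overlaps a long block in $w$.

Flanks of different variables are separated by a zero, so a long block overlaps flanks of at most one variable. There are $r+1$ variables in $p_0$ and $r+1$ long blocks. Therefore, for each $j$, a single long block overlaps both flanks of $x_j$, and so it covers the string substituted for $x_j$. It follows that
$$w=1^{n'_0}\mu_11^{n'_1}\cdots\mu_r1^{n'_r}\quad\text{with all } n'_j>2F.$$

Let $\kappa_j$ be the number of zeros of $\mu_j$ skipped by the scan. The constants of $q$ are at least $K>|\mu_j|$ positions apart, so at most one of them skips inside $\mu_j$. Hence $\kappa_j\le g_j$. The scan exhausts $w$ after consuming at most $l_q-1$ symbols, and $|w|\ge l_{p_f}$. Thus
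$$N-Z\le|w|\le N-\sum_{j=1}^r(g_j-\kappa_j).$$
Put $\varepsilon_{j-1}=g_j-\kappa_j$ for $1\le j\le r$, and choose $\varepsilon_r\ge0$ so that $|\varepsilon|=N-|w|\le Z$.

We have $\kappa_j\ge g_j-Z\ge2$. So some constant of $q$, say at position $c_j$, skips the last $\kappa_j$ zeros of the run $0^{g_j}$. Since all ones are consumed, $c_{j+1}-c_j>2F>mK$. The positions $c_1<\dots<c_r$ therefore lie in distinct groups, which forces $c_j=\rho(j,a_j)-G_{j-1}$ for some $a_j\in A$.

The 1 that follows the run $0^{g_j}$ is at position $c_j+\kappa_1+\dots+\kappa_j$ of $w$. Hence $\mu_j$ starts at $\rho(j,a_j)-(\varepsilon_0+\dots+\varepsilon_{j-1})$. Together with $|w|=N-|\varepsilon|$, this gives $w=\langle\mathbf a;\varepsilon\rangle$. ∎

*Proof of Theorem 3.1.* Let $f,f'$ define $U$, and put $p_1=p_f$ and $p_2=p_{f'}$. By Lemmas 3.2 and 3.3, the intersection contains $\langle\mathbf a\rangle$ for every $\mathbf a\in U$. Conversely, any member of the intersection has the form $\langle\mathbf a;\varepsilon\rangle$ by Lemma 3.4. Both programs accept $(\mathbf a,\varepsilon)$ by Lemma 3.2, so $\mathbf a\in U$ and $\varepsilon=0$. ∎

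**4 Representation Problem (2).** This section treats the problem of deciding whether a given finite language has a tree of small depth.

Fix $D\ge4$ and put $t=2^D$. Let $H$ be a 3-uniform hypergraph with vertex set $V=\{1,\dots,n\}$ and edges $e_1,\dots,e_k$, where $k\ge1$. The *arcs* of an edge $\{a<b<c\}$ are $(a,b)$, $(b,c)$ and $(c,a)$. Define two subsets of $V^{k+1}$ by
$$R=\{u^jv^{k+1-j}\mid 1\le j\le k,\ (u,v)\text{ is an arc of }e_j\},\qquad \widehat R=R\cup\{v^{k+1}\mid v\in V\}.$$

We use the encoding of Section 3 with $m=n+1$, $W=2n$ and $r=2(k+1)t$, so that $A=V\cup\{0\}$. For $z\in V^{r/2}$, let $\bar z\in A^r$ be obtained by inserting the letter $0$ after each letter of $z$, and write $[z]=\langle\bar z\rangle$. Put
$$S_H=\{[z]\mid z\in R^t\},\qquad \widehat S_H=\{[z]\mid z\in\widehat R^{\,t}\}.$$
These sets have at most $(3k+n)^t$ elements, and $N$ is polynomial in $n$ and $k$. So both sets can be listed in polynomial time.

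**Theorem 4.1** *The following statements hold:*

*(1) If $H$ is 2-colorable, then $S_H=L(p_0)\cap L(p_1)\cap L(p_2)\cap L(q^c)$ for some patterns of length at most $N$.*

*(2) If a tree $T$ of depth at most $D$ satisfies $L(T)\cap\widehat S_H=S_H$, then $H$ is $D$-colorable.*

Statement (1) follows from Theorem 3.1 and Lemma 4.3 below, and statement (2) is Lemma 4.4.

For $1\le j\le k$ and $v\in V$, define subsets of $V\times\{0,1\}$ by
$$C_j(v,0)=\{(v,0)\},\qquad C_j(v,1)=\{(v,1)\}\cup\{(u,0)\mid (u,v)\text{ is an arc of }e_j\}.$$
These two sets are disjoint. Each has at most two elements, and distinct elements of one set have distinct first components.

A *trace* of a word $z_0\cdots z_k\in V^{k+1}$ is a sequence $\xi_1,\dots,\xi_{k+1}$ with $\xi_j\in\{z_{j-1}\}\times\{0,1\}$ such that
$$\xi_1=(z_0,0),\qquad \xi_{k+1}=(z_k,1),\qquad \xi_j\in C_j(\xi_{j+1})\quad(1\le j\le k).$$
In a trace there is exactly one $j$ with $\xi_j\neq\xi_{j+1}$, and then $(z_{j-1},z_j)$ is an arc of $e_j$. Hence a word has a trace if and only if it belongs to $R$.

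**Lemma 4.2** *Let $H$ be colored red and blue with no monochromatic edge. Then for each $1\le j\le k$ there is a bijection $\nu_j:V\times\{0,1\}\to\{0,\dots,W-1\}$ such that*

*(a) $\nu_j(v,0)<\nu_j(v,1)$ if and only if $v$ is red,*

*(b) every set $\nu_j(C_j(\xi))$ is an interval.*

*Proof.* The three sets $C_j(v,1)$ with $v\in e_j$ partition $e_j\times\{0,1\}$. We list them one after another. For an arc $(u,v)$, condition (a) for $u$ requires that $C_j(v,1)$ precede $C_j(u,1)$ exactly when $u$ is red. This prescribes the order of each pair of the three sets, and the prescriptions are cyclic only if $e_j$ is monochromatic. So a suitable order exists. After these sets, list the pairs $(v,0),(v,1)$ with $v\notin e_j$, each in the order required by (a). ∎

**Lemma 4.3** *If $H$ is 2-colorable, then two programs of width $W$ define $\{\bar z\mid z\in R^t\}$.*

*Proof.* The program $f$ consists of $t$ identical rounds. A round has *vertex steps* numbered $0,\dots,k$, each followed by an *idle step*. On the letter $0$, an idle step fixes every state $s<W$. On a letter $v\in V$, the vertex steps act as follows:

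- step $0$ maps the state $0$ to $\nu_1(v,0)$;
- step $j$, for $0<j<k$, maps $s$ to $\min\{\nu_{j+1}(v,i)\mid i\in\{0,1\},\ s\le\max\nu_j(C_j(v,i))\}$;
- step $k$ maps $s$ to $0$ if $s\le\max\nu_k(C_k(v,1))$.

All unspecified values, and the minimum of the empty set, are $\infty$. These maps are nondecreasing. The program $f'$ is defined in the same way with $W-1-\nu_j$ in place of $\nu_j$.

Suppose that a round starts in state 0, has no penalties, and reads a word with a trace $(\xi_j)$. By induction, the state of $f$ before vertex step $j\ge1$ is at most $\nu_j(\xi_j)$. So the round ends in state 0, and the same holds for $f'$. Thus both programs accept $(\bar z,0)$ for every $z\in R^t$.

Conversely, suppose that both accept $(\mathbf a,\varepsilon)$. Then $\mathbf a=\bar z$ for some $z$, and every round starts and ends in state 0. In particular, $\varepsilon_0$ and the last two penalties of every round vanish. Fix a round, and let $z_0,\dots,z_k$ be the vertices it reads. For $1\le j\le k$, let $\eta_j$ be the sum of the two penalties between vertex steps $j-1$ and $j$.

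Let $\xi_j,\xi'_j\in\{z_{j-1}\}\times\{0,1\}$ be the elements whose numbers are output at vertex step $j-1$ by $f$ and $f'$, respectively. Then $\xi_1=\xi'_1=(z_0,0)$. Put $\xi_{k+1}=\xi'_{k+1}=(z_k,1)$. The definitions of the steps give, for $1\le j\le k$,
$$\nu_j(\xi_j)+\eta_j\le\max\nu_j(C_j(\xi_{j+1})),\qquad \nu_j(\xi'_j)-\eta_j\ge\min\nu_j(C_j(\xi'_{j+1})).\tag{4.1}$$

We first show that $\nu_j(\xi'_j)\le\nu_j(\xi_j)$ for $1\le j\le k$. This holds for $j=1$. If it holds for some $j<k$, then (4.1) gives
$$\min\nu_j(C_j(\xi'_{j+1}))\le\max\nu_j(C_j(\xi_{j+1})).$$
The two intervals here are equal or disjoint, and they contain $\nu_j(\xi'_{j+1})$ and $\nu_j(\xi_{j+1})$, respectively. They are equal only if $\xi'_{j+1}=\xi_{j+1}$. Hence $\nu_j(\xi'_{j+1})\le\nu_j(\xi_{j+1})$. By (a), the same inequality holds for $\nu_{j+1}$.

Now we argue downward from $j=k$. Suppose that $\xi_{j+1}=\xi'_{j+1}$, and put $C=C_j(\xi_{j+1})$. Then
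$$\min\nu_j(C)\le\nu_j(\xi'_j)-\eta_j\le\nu_j(\xi_j)+\eta_j\le\max\nu_j(C)\le\min\nu_j(C)+1.$$
So $2\eta_j\le1$, that is, $\eta_j=0$, and both $\xi_j$ and $\xi'_j$ lie in $C$. They have the same first component, so they are equal. Thus all penalties vanish, and $(\xi_j)$ is a trace of $z_0\cdots z_k$. This applies to every round, so $z\in R^t$. ∎

**Lemma 4.4** *If a tree $T$ of depth at most $D$ satisfies $L(T)\cap\widehat S_H=S_H$, then $H$ is $D$-colorable.*

*Proof.* Let $p$ be any pattern, and put $Y=\{z\in V^{r/2}\mid[z]\in L(p)\}$. For a word $\alpha$, call $Y_\alpha=\{\beta\mid\alpha\beta\in Y\}$ a *row* of $Y$. We claim:

$(*)$ For $0<i<r/2$, the rows $Y_\alpha$ with $\alpha\in V^i$ form a chain under inclusion.

Indeed, the string $\sigma=10^{g_{2i}}1$ occurs exactly once in $[\alpha\beta]$. Its position is fixed, since the $2i$-th letter of $\overline{\alpha\beta}$ is 0. The part to its left depends only on $\alpha$, and the part to its right only on $\beta$. So Lemma 2.2 excludes two incomparable rows. Clearly $(*)$ also holds for the complement of $Y$.

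Next we find words $\alpha,\beta$ with $\alpha R\beta\subseteq R^t$ such that all strings $[z]$ with $z\in\alpha R\beta$ reach the same leaf. We start at the root with the set $R^t$. The strings considered belong to $S_H$, so they never halt.

Suppose that all $[z]$ with $z\in\alpha R^{2h}\beta\subseteq R^t$ reach an internal node with pattern $p$. By $(*)$, there is a largest row $Y_{\alpha'}$ among those with $\alpha'\in\alpha R^h$.

- If this row contains $R^h\beta$, then all $[z]$ with $z\in\alpha'R^h\beta$ move to the left child.
- Otherwise, some $\beta'\in R^h\beta$ lies in none of these rows. Then all $[z]$ with $z\in\alpha R^h\beta'$ move to the right child.

Each step halves the exponent. Since $t=2^D$, we reach a leaf with exponent at least one. Fixing all but one of the remaining factors gives the required $\alpha$ and $\beta$.

The leaf is accepting, and the patterns on the path to it have length at most $N$. For each $v\in V$, the string $[\alpha v^{k+1}\beta]$ lies in $\widehat S_H-S_H$ and is rejected. Hence it leaves the path at some internal node. Color $v$ with this node. At most $D$ colors are used.

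Suppose that an edge $e_j$ is monochromatic, and let $p$ be the pattern at the corresponding node. Replace $Y$ by its complement if the path turns right there. For each arc $(u,v)$ of $e_j$, we have
$$\alpha u^jv^{k+1-j}\beta\in Y,\qquad \alpha v^{k+1}\beta\notin Y.$$
By $(*)$, this implies $Y_{\alpha v^j}\subsetneq Y_{\alpha u^j}$. The three arcs then give a cycle of strict inclusions, which is impossible. ∎

Theorems 2.3 and 4.1 yield the result announced in the introduction.

**Corollary 4.5** *For each fixed $D\ge4$, it is NP-hard to distinguish explicitly listed finite languages of the form $L(p_0)\cap L(p_1)\cap L(p_2)\cap L(q^c)$ from those outside $\mathcal{DT}_D$.*

Lemma 3.4 assumes only $w\notin L(q)$, so Theorem 4.1 remains true when ordinary complements replace co-patterns. In particular, if $H$ is not $D$-colorable, then $S_H$ is not a Boolean combination of $D$ regular pattern languages. Note also that $l_{p_0}\le l_{p_1}$. So for 2-colorable $H$, the set $S_H$ is exactly the set of counterexamples to
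$$L(p_1)\cap L(p_2)\subseteq L(q)\cup L(p_0^c),$$
a single inclusion of the kind studied in [15].

**5 Learning Problem.** We now apply Theorem 4.1 to learning.

An *inference machine* receives an enumeration $w_1,w_2,\dots$ of a nonempty language $L$, with repetitions allowed, and outputs a tree $T_i$ after reading $w_i$. It *infers* $L$ if, for every enumeration, its outputs converge to a tree for $L$. It is *consistent* if $w_1,\dots,w_i\in L(T_i)$ for all $i$. It is *conservative* if $T_i=T_{i-1}$ whenever $w_i\in L(T_{i-1})$.

As usual [5, 14], a class is *polynomial time inferable* from positive examples if a consistent and conservative machine infers all its nonempty members and computes $T_i$ in time polynomial in $|w_1|+\dots+|w_i|$.

**Theorem 5.1** *Let $4\le d\le D$ be fixed. Then the following are equivalent:*

*(1) $\mathcal{DT}_d$ is polynomial time inferable from positive examples, with trees of depth at most $D$ as hypotheses.*

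*(2) Given a nonempty finite set $S\subseteq\Sigma^+$, one can compute in polynomial time a tree $T$ of depth at most $D$ such that $S\subseteq L(T)$ and no $L\in\mathcal{DT}_d$ satisfies $S\subseteq L\subsetneq L(T)$.*

*(3) P = NP.*

We prove the three implications separately.

**Lemma 5.2** *Statement (1) implies statement (3).*

*Proof.* Given $H$, feed the list $S_H$ to the machine, and stop it if it exceeds its time bound. Accept $H$ if the last output is a tree $T$ of depth at most $D$ with $L(T)\cap\widehat S_H=S_H$. This takes polynomial time, and by Theorem 4.1(2) only $D$-colorable hypergraphs are accepted.

If $H$ is 2-colorable, then $S_H\in\mathcal{DT}_4\subseteq\mathcal{DT}_d$. The list followed by repetitions is an enumeration of $S_H$. Consistency gives $S_H\subseteq L(T)$, so the conservative machine never changes $T$ afterward. Therefore $L(T)=S_H$, and $H$ is accepted. Theorem 2.3 gives P = NP. ∎

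**Lemma 5.3** *Statement (3) implies statement (2).*

*Proof.* Call a tree *short* if it has depth at most $d$ and none of its patterns is longer than the longest string of $S$. In any tree accepting all of $S$, a node with a longer pattern can be replaced by a rejecting leaf. The new language is contained in the old one and still contains $S$. So it suffices to find a short tree whose language is minimal among the languages of short trees that contain $S$. One exists, since these languages form a finite nonempty family.

A deterministic automaton for $L(p)$ can be built in polynomial time by chaining string-matching automata for the blocks of $p$. Hence inclusion between two short trees is decidable in polynomial time, using the product of fewer than $2^{d+1}$ such automata and a length counter. Minimality is therefore a coNP property of objects of polynomial size. If P = NP, a minimal tree can be found in polynomial time by prefix search. ∎

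**Lemma 5.4** *Statement (2) implies statement (1).*

*Proof.* We use the standard minimal language strategy. The machine keeps its tree as long as that tree accepts the new example. Initially, and whenever this fails, it applies (2) to all examples seen so far. It is consistent and conservative, and it runs in polynomial time.

Suppose that it outputs infinitely many trees on an enumeration of $L\in\mathcal{DT}_d$. Then each of them misses some string of $L$, while each string of $L$ is accepted by all but finitely many of them. Since the depth is bounded and $\Sigma$ is finite, there is a subsequence of trees with the same shape and leaf labels in which, at each node, the pattern is either fixed or has length tending to infinity.

Let $T$ be the first tree of this subsequence, and take $w\in L-L(T)$. A sufficiently late tree $T'$ accepts $w$, and all its varying patterns are longer than $w$. So the path of $w$ in $T'$ contains only fixed patterns. Then $w$ follows the same path in $T$, a contradiction.

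Thus the machine converges to a tree $T$ with $L\subseteq L(T)$. Since $T$ was computed by (2) from a subset of $L$, we have $L(T)=L$. ∎

The same instances are hard when the learner may ask questions. In exact learning [3], polynomial time refers to the size of the target tree and the length of the longest counterexample. In PAC learning, it refers to the size of the target, the length of the examples, and the inverses of the error and failure probabilities.

**Theorem 5.5** *Fix $D\ge4$, and let all hypotheses be trees of depth at most $D$.*

*(1) If $\mathcal{DT}_4$ is exactly learnable in polynomial time from membership and equivalence queries, then P = NP.*

*(2) If $\mathcal{DT}_4$ is PAC learnable in polynomial time with membership queries, then RP = NP.*

*Proof.* Given $H$, run the learner for the time it is allowed on a target with four patterns of length at most $N$ and on examples of length $N$. Answer membership queries according to $S_H$. Accept $H$ as soon as the learner proposes a tree of depth at most $D$ that agrees with $S_H$ on $\widehat S_H$. By Theorem 4.1(2), this never happens if $H$ is not $D$-colorable.

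For (1), answer every other equivalence query with a string of $\widehat S_H$ on which the hypothesis is wrong. If $H$ is 2-colorable, these answers are correct for the target $S_H\in\mathcal{DT}_4$, so $H$ is accepted.

For (2), draw examples uniformly from $\widehat S_H$, and require error less than $1/|\widehat S_H|$ with probability at least $2/3$. If $H$ is 2-colorable, it is accepted with that probability. In both cases Theorem 2.3 completes the proof. ∎

Some restriction on the hypotheses is necessary in Theorem 5.5. Trees of fixed depth have deterministic automata of polynomial size, and these can be learned as automata by the algorithm of [3].
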